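# BOUNDING THE TRUE RISK AND THE CROSS-VALIDATION RESULT BY COUNTING NEAR-MINIMIZERS OF THE EMPIRICAL RISK

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Bounds on generalization, Cross-validation, Near-minimizers, Vapnik–Chervonenkis entropy, Structural risk minimization.

**Abstract:** Vapnik bounds charge a learning machine for the capacity of its whole set of functions. We show that it suffices to count the functions that nearly minimize the empirical risk. Take any set of classifiers, of finite or infinite VC dimension, an i.i.d. sample of size $I$, and a fixed integer tolerance $1\le j\le I/18$. Let $D_j$ be the number of distinct error patterns on the sample that have at most $j$ more errors than the best one. With probability at least $1-\eta$, the true risk of every empirical risk minimizer exceeds its empirical risk by at most $j/I+(4\ln D_j+2\ln(3/\eta))/j$. Similar bounds hold for bounded regression losses.

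We then find the exact first-order range of the true risk, and of the $n$-fold cross-validation result, compatible with a bound on the number of near-minimizers. This result concerns $N$ classifiers with $1\ll\ln N\ll I$, a best risk with a limit in $(0,1)$, and a fixed $n$. The tolerance is a fixed fraction of the variance-corrected Vapnik confidence term, and for cross-validation the fraction must exceed $1/\sqrt{n(n-1)}$. Finally, we give an example in which the new bound selects the right complexity, while the Vapnik bound and $n$-fold cross-validation both select the wrong one.

## 1 INTRODUCTION AND NOTATION

*Structural Risk Minimization* (SRM) selects a model by a bound on its true risk (Vapnik, 1998). It needs one training per complexity, whereas $n$-fold cross-validation needs $n$. Klęsk (2011) asked how much can be said about the cross-validation result $C$ without running the procedure. He placed $C$ in an interval around the Vapnik bound $V$, and he attributed the tendency of SRM to underfit to successive overestimates of capacity. The width of his interval is itself governed by the capacity of the whole set of functions. The same is true of the *sanity-check* bounds (Holden, 1996; Kearns and Ron, 1999). For recent lower bounds on the error of cross-validation, see (Nachum et al., 2025; Nachum et al., 2026).

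We ask what the training errors alone can certify when we also know how many functions came close to winning. It turns out that overfitting is visible on the training sample. With high probability, if a minimizer overfits by $\Delta$, then the number of error patterns within $j$ errors of it is exponential in $j\Delta$, for $j$ up to a constant fraction of $\Delta I$. A small count at a single tolerance therefore guarantees generalization, whatever the rest of the set looks like.

The results differ from the closest earlier work as follows.

- Bounds based on the observed VC entropy (Boucheron et al., 2000) count all error patterns on the sample. We count only those near the minimum.
- Shell bounds (Langford and McAllester, 2004), local Rademacher complexities (Koltchinskii, 2006) and the zoom correction (Zrnic and Fithian, 2024) discount poor functions. However, they inspect the set up to a tolerance at least of the order of the resulting bound. Localized PAC-Bayes bounds (Catoni, 2007) give some weight to every function. Our tolerance can be much smaller than the resulting bound, and functions beyond it play no role.
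- For Gaussian scores, conditional inference shows that a clearly isolated winner has little bias (Andrews et al., 2024). Tweedie's formula expresses selection bias as the slope of a log-density (Efron, 2011). These two ideas motivated our bound, which is non-asymptotic and distribution-free. For recent work on adapting to the number of competitors, see also (arXiv:2612.38403).
- The assumption of few near-optimal candidates is used in private selection (Chaudhuri et al., 2014). Combined with (Bassily et al., 2016), it leads to guarantees of a similar shape for a randomized choice from a finite list. We treat exact minimizers, retain Vapnik's leading constant for finite sets, and cover infinite sets through their patterns on the sample.
- In the asymptotic setting of Section 2.2, our interval for $C$ cannot be narrowed at either end. When the count carries no information, its upper end reduces to the leading term of Klęsk's upper bound, corrected for variance.

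Our main device is to regard the data as the training part of a larger sample with an unobserved fold of $j$ points. Exchangeability arguments of this type go back to (Clarkson and Shor, 1989; Haussler et al., 1994).

### 1.1 Notation Related to Statistical Learning Theory

- The points $\mathbf z_1,\mathbf z_2,\ldots$ are i.i.d., and only the first $I$ are observed.
- The error functions are $Q(\mathbf z,\omega)\in[0,1]$, $\omega\in\Omega$. In classification they are indicator functions. For uncountable $\Omega$ we make the usual assumption that the suprema and counts below are measurable.
- The true risk is $R(\omega)=EQ(\mathbf z,\omega)$. The total error and the empirical risk are
$$T_m(\omega)=\sum_{i=1}^mQ(\mathbf z_i,\omega),\qquad R_{\rm emp}(\omega)=T_I(\omega)/I .$$
- We write $\omega_0$ for a minimizer of $R$ and $\omega_I$ for a minimizer of $R_{\rm emp}$.
- The *local size* of the set at $\omega$, with tolerance $j\ge0$, is
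$$N_j(\omega)=\#\{\omega'\in\Omega:\ T_I(\omega')\le T_I(\omega)+j\}.$$
We abbreviate $N_j=N_j(\omega_I)$.
- For a set of $N$ functions, the Vapnik bound is $V=R_{\rm emp}(\omega_I)+\sqrt{\ln(N/\eta)/(2I)}$.

### 1.2 Notation Related to Cross-validation

Let $n$ divide $I$, and put $I''=I/n$ and $I'=I-I''$. A fold is a uniformly random split of the sample, independent of the data, into $I'$ training points and $I''$ testing points. The empirical risks on the two parts are $R'_{\rm emp}$ and $R''_{\rm emp}$. In fold $k$, the function $\omega_{I',k}$ minimizes $R'_{\rm emp}$, with ties broken using the training part only. The result is
$$C=\frac1n\sum_{k=1}^nR''_{\rm emp}(\omega_{I',k}).$$

In the *classical* scheme the testing parts partition the sample. In the scheme of (Klęsk, 2011) the splits are drawn independently. Our statements cover both schemes unless we say otherwise.

## 2 THE RELATIONSHIP FOR A FINITE SET OF FUNCTIONS

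### 2.1 The Local Bound

**Theorem 1.** *Let $\Omega$ be finite or countable, let $0\le Q\le1$, and fix an integer $j\ge1$. Fix weights $w(1)\ge w(2)\ge\cdots\ge0$ with sum at most $1$, and put $w(\infty)=0$. Define*
$$g(c)=\prod_{i=1}^j\frac{I+i}{c+i},\qquad X=\sum_{\omega}w\big(N_j(\omega)\big)\,R(\omega)^j\,g\big(T_I(\omega)\big).$$
*Then $EX\le1$. With probability at least $1-\eta$, for all $\omega$ simultaneously,*
$$R(\omega)\le e^{L/j}\Big(R_{\rm emp}(\omega)+\big(1-R_{\rm emp}(\omega)\big)\frac{j+1}{2I}\Big),\qquad L=\ln\frac1{\eta\,w(N_j(\omega))},\tag{1}$$
*and in particular*
$$R(\omega)\le R_{\rm emp}(\omega)+\frac jI+\frac Lj .\tag{2}$$

Two remarks explain the statement.

**Remark 1.** For a set of $N$ functions, take $w=1/N$ on $\{1,\ldots,N\}$, so that $L=\ln(N/\eta)$. If $1\le L\le I$ and $j=\lceil\sqrt{2LI}\rceil$, the right-hand side of (1) at $\omega_I$ is at most $V+O(L/I)$. The Vapnik bound is thus recovered with its leading constant.

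**Remark 2.** The weights $w(k)=1/(k(k+1))$ give $L\le2\ln N_j(\omega)+\ln(2/\eta)$, and $N$ disappears. For example, take $j=\lceil\sqrt I\rceil$. A minimizer that beats all other functions by more than $j$ errors receives a confidence term $O(\ln(2/\eta)/\sqrt I)$, however large the set is.

The proof rests on a lemma about the unobserved fold.

**Lemma 1.** *Fix $\omega$, and let $W\ge0$ be a symmetric function of $\mathbf z_1,\ldots,\mathbf z_{I+j}$. Then*
$$E\Big[W\,g\big(T_I(\omega)\big)\prod_{i=I+1}^{I+j}Q(\mathbf z_i,\omega)\Big]\le EW .$$

*Proof.* Write $Q_i=Q(\mathbf z_i,\omega)$ and $T_m=T_m(\omega)$. For $t=0,\ldots,j$ put $m=I+j-t$ and
$$g_t(c)=\prod_{i=1}^t\frac{m+i}{c+i},\qquad Y_t=W\,g_t(T_m)\prod_{i=m+1}^{I+j}Q_i .$$
For $t\ge1$ the function $g_t$ decreases on $(-1,\infty)$, and $g_t(c-1)=\frac{m+1}{c}g_{t-1}(c)$ for $c>0$. Since $T_m\ge T_{m+1}-1$,
$$Y_t\le Y_{t-1}\,\frac{(m+1)Q_{m+1}}{T_{m+1}},$$
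where $0/0=0$. Both $Y_{t-1}$ and $T_{m+1}$ are symmetric in the first $m+1$ points. Under the expectation we may therefore replace $Q_{m+1}$ by the average $T_{m+1}/(m+1)$. Hence $EY_t\le EY_{t-1}$, and $EY_j\le EY_0=EW$. □

*Proof of Theorem 1.* Let $k(\omega)=\#\{\omega':T_{I+j}(\omega')\le T_{I+j}(\omega)\}$. At most $k$ functions have $k(\omega)\le k$, because among any $k+1$ functions the one with the largest total error has $k(\omega)\ge k+1$. As $w$ is nonincreasing, $\sum_\omega w(k(\omega))\le1$.

If $\omega'$ is counted by $k(\omega)$, then $T_I(\omega')\le T_I(\omega)+j$. Thus $w(k(\omega))\ge w(N_j(\omega))$. Apply Lemma 1 with $W=w(k(\omega))$, use this inequality on the left, and integrate out the last $j$ points:
$$E\big[w(N_j(\omega))\,g(T_I(\omega))\big]R(\omega)^j\le E\,w(k(\omega)).$$
Summing over $\omega$ gives $EX\le1$. Hence $X\le1/\eta$ with probability at least $1-\eta$.

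Put $r=R_{\rm emp}(\omega)$. We have $(Ir+i)/(I+i)\le r+(1-r)i/I$. The inequality of arithmetic and geometric means gives
$$g(Ir)^{-1/j}\le r+(1-r)\frac{j+1}{2I}\le r+\frac jI .\tag{3}$$
Each term of $X$ is at most $1/\eta$, so (1) follows. Finally, $Re^{-\lambda}\le r+j/I$ with $\lambda\ge0$ implies $R\le r+j/I+\lambda$, which gives (2). □

### 2.2 The Exact Range of the Cross-validation Result

Consider a sequence of classification tasks indexed by $I\to\infty$, each with a finite set of $N=N(I)$ functions. Assume that
$$\ln N\to\infty,\qquad \ln N=o(I),\qquad R(\omega_0)\to\rho\in(0,1).\tag{4}$$
We measure risks in the unit
$$\varepsilon=\sqrt{2\rho(1-\rho)\ln N/I}.$$
For $\rho=1/2$ this is the leading part of the Vapnik confidence term.

Fix $d>0$ and $b>0$, and consider the event
$$A=\{N_{d\varepsilon I}\le N^b\}.$$
It says that at most $N^b$ functions have empirical risk within $d\varepsilon$ of the minimum. For $n\in\{2,3,\ldots,\infty\}$, with $1/\infty=0$, define
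$$\varphi_n(t)=\Big(1-\frac1n\Big)t^2-(t-d)_+^2,\qquad t_n=\max\Big\{t\ge0:\ \Big(1-\frac1n\Big)t^2\le1,\ \ \varphi_n(t)\le b\Big\}.\tag{5}$$
The normalized gaps are
$$\Gamma_n=\frac{C-R_{\rm emp}(\omega_I)}{\varepsilon}\quad(n<\infty),\qquad \Gamma_\infty=\frac{R(\omega_I)-R_{\rm emp}(\omega_I)}{\varepsilon}.$$
Thus $n=\infty$ is a label for the true risk.

**Theorem 2.** *Assume (4), and fix $n$. If $n$ is finite, assume also $d>1/\sqrt{n(n-1)}$. Then for every $\xi>0$,*
$$P\big(A\ \text{ and }\ \Gamma_n\notin[-\xi,\ t_n+\xi]\big)\to0 .$$

**Theorem 3.** *Let $\rho,N(I),n,d,b$ be as in Theorem 2. For every $t\in[0,t_n)$ there is a sequence of tasks satisfying (4) for which $P(A)\to1$ and $\Gamma_n\to t$ in probability.*

**Remark 3.** For $b=1$ the event $A$ always holds, and $t_n=\sqrt{n/(n-1)}$ for finite $n$. At $\rho=1/2$ this shows that the leading term of the upper bound in (Klęsk, 2011) is sharp. A nontrivial count can lower it considerably. For $d=0.2$ and $b=0.05$ we get $t_{10}\approx0.239$ and $t_\infty=0.225$.

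**Remark 4.** For $d^2\le b$ we have $t_\infty=\min\{1,\ b/(2d)+d/2\}$. To first order, the bound (1) gives the second expression with $(1-\rho)d$ in place of $d$. It therefore loses at most a factor $1/(1-\rho)$ against that expression.

The next lemma removes this factor. Put
$$x(\omega)=\frac{R(\omega)-R_{\rm emp}(\omega)}{\varepsilon},\qquad e(\omega)=\frac{R_{\rm emp}(\omega)-R_{\rm emp}(\omega_I)}{\varepsilon},$$
and $\Omega_K=\{\omega:R(\omega)\le R(\omega_0)+K\varepsilon\}$.

**Lemma 2.** *Assume (4), and fix $K,s,\xi>0$. With probability tending to one,*
$$\sum_\omega N^{2sx(\omega)-s^2}\le N^{b+\xi},$$
*where the sum runs over all $\omega\in\Omega_K$ with $|x(\omega)|\le K$ and $N_{(s+\xi)\varepsilon I}(\omega)\le N^b$.*

*Proof.* Let $M=\lfloor N^b\rfloor$ and $j=\lfloor s\varepsilon I/(1-\rho)\rfloor$. By (4), $j/\ln N\to\infty$. Fix $\theta>0$ with $3\theta s\le\xi\rho(1-\rho)$.

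Call two elements of $\Omega_K$ *neighbours* if the covariance of their error functions is at least $-\theta$. Each element is its own neighbour. If $k$ elements are pairwise non-neighbours, the variance of their sum is at most $k/4-k(k-1)\theta$. Hence $k\le1+1/(4\theta)$, as in the Plotkin bound of coding theory.

Let $W(\omega)=1$ if $\omega\in\Omega_K$ has at most $M$ neighbours $\omega'$ with $T_{I+j}(\omega')\le T_{I+j}(\omega)$, and let $W(\omega)=0$ otherwise. Colour the elements with $W=1$ greedily in increasing order of $T_{I+j}$, giving distinct neighbours different colours. At most $M$ colours are used, so
$$\sum_\omega W(\omega)\le M\Big(1+\frac1{4\theta}\Big).\tag{6}$$

Fix the observed sample and some $\omega\in\Omega_K$ with $N_{(s+\xi)\varepsilon I}(\omega)\le M$. Condition on $\omega$ erring at all $j$ unobserved points. This event has probability $R(\omega)^j$, and the points remain independent under the conditioning. For large $I$, a neighbour $\omega'$ errs at each of them with probability at least
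$$R(\omega')-\theta/R(\omega)\ge\rho-2\theta/\rho .$$
By Hoeffding's inequality, with conditional probability at least $1-Ne^{-2\theta^2j}\ge1/2$, every neighbour makes at least $(\rho-3\theta/\rho)j$ errors on these points. In that case a neighbour with $T_{I+j}(\omega')\le T_{I+j}(\omega)$ satisfies
$$T_I(\omega')-T_I(\omega)\le(1-\rho+3\theta/\rho)j\le(s+\xi)\varepsilon I,$$
and so $W(\omega)=1$. Lemma 1 and (6) now give
$$E\sum_{\omega\in\Omega_K}\mathbf 1\{N_{(s+\xi)\varepsilon I}(\omega)\le M\}\,R(\omega)^jg(T_I(\omega))\le2M\Big(1+\frac1{4\theta}\Big).$$
By Markov's inequality, the sum is at most $N^{b+\xi/2}$ with probability tending to one.

Finally, uniformly over $\omega\in\Omega_K$ with $|x(\omega)|\le K$,
$$\ln\big[R(\omega)^jg(T_I(\omega))\big]=\sum_{i=1}^j\Big(\frac{x(\omega)\varepsilon-(1-\rho)i/I}{\rho}+o(\varepsilon)\Big)=\big(2sx(\omega)-s^2+o(1)\big)\ln N .$$
This proves the lemma. □

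*Proof of Theorem 2.* For $n=\infty$ let $\hat\omega=\omega_I$. For finite $n$ let $\hat\omega$ be the minimizer in one fold. Its testing part is independent of its training part, and $\varepsilon\sqrt I\to\infty$, so
$$R''_{\rm emp}(\hat\omega)=R(\hat\omega)+o_P(\varepsilon).\tag{7}$$
The number of folds is fixed. It therefore suffices to prove the assertion for
$$\frac{R(\hat\omega)-R_{\rm emp}(\omega_I)}{\varepsilon}=x(\hat\omega)+e(\hat\omega).$$
The lower bound follows from $R(\hat\omega)\ge R(\omega_0)=R_{\rm emp}(\omega_0)+o_P(\varepsilon)$ and $R_{\rm emp}(\omega_0)\ge R_{\rm emp}(\omega_I)$.

By Hoeffding's inequality and the union bound, there is a constant $K$ such that, with probability tending to one, both $R_{\rm emp}$ and $R'_{\rm emp}$ are uniformly within $K\varepsilon/2$ of $R$. Then $\hat\omega\in\Omega_K$, $0\le e(\hat\omega)\le2K$, and $|x(\omega)|\le K$ for all $\omega$.

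Suppose that the upper bound fails. By compactness there is a point $(x,e)$ with $t=x+e>t_n$ such that, for every $\xi>0$, the set
$$G=\{\omega\in\Omega_K:\ |x(\omega)-x|\le\xi,\ |e(\omega)-e|\le\xi\}$$
satisfies $\limsup P(A,\ \hat\omega\in G)>0$. Note that $G$ depends on the sample but not on the split. We show that $t$ satisfies both constraints in (5), which is a contradiction.

*The first constraint.* For $n=\infty$ we have $e=0$, and Bernstein's inequality with a union bound over $\Omega_K$ gives $t\le1$.

For finite $n$, the same argument on the training part gives
$$R(\hat\omega)-R'_{\rm emp}(\hat\omega)\le\sqrt{n/(n-1)}\;\varepsilon+o_P(\varepsilon).$$
Because the split is random,
$$R'_{\rm emp}(\hat\omega)\le R'_{\rm emp}(\omega_I)=R_{\rm emp}(\omega_I)+o_P(\varepsilon).\tag{8}$$
Hence $t\le\sqrt{n/(n-1)}$. Now insert (7) and (8) into the identity $R_{\rm emp}=(1-\frac1n)R'_{\rm emp}+\frac1nR''_{\rm emp}$. This gives
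$$e\le t/n<d,\qquad x\ge(1-1/n)\,t>0.\tag{9}$$
These inequalities also hold for $n=\infty$.

*The size of $G$.* Let $\xi$ be small, and put $q=(x-2\xi)^2/(n-1)$. We claim that
$$P\big(\hat\omega\in G,\ |G|<N^{q-\xi}\big)\to0 .\tag{10}$$
For $n=\infty$ this is trivial. For finite $n$, by (7), the event $\hat\omega\in G$ implies, up to vanishing probability, that some $\omega\in G$ has
$$R''_{\rm emp}(\omega)-R_{\rm emp}(\omega)\ge(x-2\xi)\varepsilon .$$
Given the sample, the number of testing errors of a fixed $\omega\in G$ is hypergeometric. Its variance is $(1+o(1))I''\rho(1-\rho)(1-1/n)$, uniformly on $G$. A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Bernstein's inequality therefore bounds the probability of the displayed deviation by $N^{-q+o(1)}$. A union bound over $G$ proves (10).

*The second constraint.* Put $s=\min\{t,d\}-e-2\xi$. By (9), $s>0$ for small $\xi$. Every $\omega\in G$ has $e(\omega)+s+\xi\le d$, so on $A$ it satisfies $N_{(s+\xi)\varepsilon I}(\omega)\le N^b$. Lemma 2 and (10) yield
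$$q-\xi+2s(x-\xi)-s^2\le b+\xi .$$
Let $\xi\to0$. In the limit $x-s=(t-d)_+$, and we obtain
$$\frac{x^2}{1-1/n}-(t-d)_+^2\le b .$$
By (9), the left-hand side is at least $\varphi_n(t)$. □

*Proof of Theorem 3.* Let the input have $N$ independent binary coordinates, let the label be $0$, and let the classifiers be the coordinates. Their errors are independent, and their risks can be prescribed freely. Every function not mentioned below has risk $1$. For $t=0$, one function of risk $\rho$ suffices, so assume $t>0$.

Let $m\in\{I,I'\}$, let $p\to\rho$, and fix $v>0$. The standard moderate deviation estimate for the binomial law reads
$$P\big({\rm Bin}(m,p)\le m(p-v\varepsilon)\big)=N^{-v^2m/I+o(1)}.\tag{11}$$
Hence the smallest empirical risk on $m$ points among $\lfloor N^\beta\rfloor$ independent functions of risk $p$ is $p-\varepsilon\sqrt{\beta I/m}+o_P(\varepsilon)$.

The function $\varphi_n$ increases strictly on $[0,nd)$, and this interval contains $t_n$. Thus $\varphi_n(t)<b$ and $(1-1/n)t^2<1$.

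For $n=\infty$, take $\beta=t^2$ and a group of $\lfloor N^\beta\rfloor$ functions of risk $\rho$. Then $\Gamma_\infty\to t$.

For finite $n$, choose $\beta$ with
$$(1-1/n)t^2<\beta<\min\{1,\ t^2,\ b+(t-d)_+^2\}.$$
Take one function of risk $\rho$ and a group of $\lfloor N^\beta\rfloor$ functions of risk $\rho+t\varepsilon$. With probability tending to one, the single function wins on the whole sample, while a member of the group wins in every fold. By (7), $\Gamma_n\to t$.

In both cases the risk of the group is $R_{\rm emp}(\omega_I)+t\varepsilon+o_P(\varepsilon)$. By (11) and Markov's inequality, at most $N^{\beta-(t-d)_+^2+o_P(1)}$ of its members are counted in $N_{d\varepsilon I}$. Since $\beta-(t-d)_+^2<b$ and $b>0$, we get $P(A)\to1$. □

### 2.3 Leave-one-out and Other Small Folds

Theorem 2 keeps $n$ fixed. For small folds there is a non-asymptotic statement in which $N$ does not appear. It is a local form of the sanity-check bound of (Kearns and Ron, 1999).

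**Theorem 4.** *Let $\Omega$ be finite and $0\le Q\le1$. Fix integers $M,j\ge1$, and use the classical scheme with $I''\le j$. Then $C\ge R_{\rm emp}(\omega_I)$ always. With probability at least $1-\eta$, either $N_{3j}>M$ or*
$$C-R_{\rm emp}(\omega_I)\le\frac1\eta\Big(\frac{1+\ln M}{j}+\frac{2j}{I}\Big).$$

*Proof.* The function $\omega_{I',k}$ is no better than $\omega_I$ on the whole sample and no worse on the training part. It is therefore no better on the testing part. Summing over the partition gives the first claim.

Let $\gamma$ be the difference between the $(M+1)$-th smallest and the smallest value of $T_I$, counted with multiplicity. Put $\gamma=\infty$ if $|\Omega|\le M$. Let $\psi$ be $(\gamma-2j)/j$ clipped to $[0,1]$. Then $\psi=1$ if $N_{3j}\le M$, and $\psi>0$ implies $N_{2j}\le M$.

Let $\psi_i$ be the same quantity computed without $\mathbf z_i$, so that $|\psi-\psi_i|\le1/j$. If $\mathbf z_i$ is tested in fold $k$, it is independent of the pair $(\psi_i,\omega_{I',k})$. Hence
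$$E\big[\psi\,\big(Q(\mathbf z_i,\omega_{I',k})-R(\omega_{I',k})\big)\big]\le\frac1j\,E\big|Q(\mathbf z_i,\omega_{I',k})-R(\omega_{I',k})\big|\le\frac1{2j}.$$

Also $T_I(\omega_{I',k})\le T_I(\omega_I)+j$. So $\psi>0$ implies $N_j(\omega_{I',k})\le M$. Take $X$ from Theorem 1 with $w=1/M$ on $\{1,\ldots,M\}$. On $\{\psi>0\}$, the derivation of (2) gives
$$R(\omega_{I',k})\le R_{\rm emp}(\omega_I)+\frac{2j}I+\frac{\ln M+(\ln X)_+}{j}.$$
Since $E(\ln X)_+\le EX/2\le1/2$, we obtain
$$E\big[\psi\,(C-R_{\rm emp}(\omega_I))\big]\le\frac{1+\ln M}{j}+\frac{2j}{I}.$$
The variable under the expectation is nonnegative, and Markov's inequality completes the proof. □

## 3 THE BOUND FOR AN INFINITE SET OF FUNCTIONS

In an infinite set, $N_j$ is typically infinite. The classical remedy is to count error patterns on a doubled sample, but the near-minimizers on the observed half give no direct control of that count. We instead add unobserved points one at a time and track how the patterns split.

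### 3.1 Classification Learning Task

Let $U_m\subseteq\{0,1\}^m$ be the set of patterns $(Q(\mathbf z_i,\omega))_{i\le m}$, $\omega\in\Omega$. Let $|u|$ be the number of ones in $u$, and put
$$D_j(\omega)=\#\{u\in U_I:\ |u|\le T_I(\omega)+j\}.$$
Thus $\ln D_j(\omega_I)$ is the observed VC entropy of the near-minimizers.

**Theorem 5.** *Consider any set of indicator functions. Fix $s\in(0,1]$ and an integer $1\le j\le sI/18$, and put $\kappa=18j/(sI)$. With probability at least $1-\eta$, for all $\omega$ simultaneously,*
$$R(\omega)+\kappa\le\Big(\frac{3D_j(\omega)^{1+s}}{s\eta}\Big)^{1/j}\Big(R_{\rm emp}(\omega)+\big(1-R_{\rm emp}(\omega)\big)\frac{j+1}{2I}+\kappa\Big).\tag{12}$$
*In particular, for $s=1$,*
$$R(\omega)\le R_{\rm emp}(\omega)+\frac jI+\frac{4\ln D_j(\omega)+2\ln(3/\eta)}{j}.\tag{13}$$

**Remark 5.** On the event where (13) holds, a function that overfits by $\Delta$ has
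$$D_j(\omega)\ge\sqrt{\eta/3}\;e^{j(\Delta-j/I)/4}.$$
This is the exponential count announced in the introduction.

For $B\subseteq\{0,1\}^{m+1}$, let $B^{(i)}$ be its projection with coordinate $i$ deleted. The next lemma uses the self-bounding property of VC entropy from (Boucheron et al., 2000).

**Lemma 3.** *Let $B$ be nonempty and $0<a\le2$. Let $(p_i)$ be a probability vector with all $p_i\le p$. Then*
$$\sum_ip_i|B^{(i)}|^{-a}\le|B|^{-a+9p/2}.$$

*Proof.* Put $\delta_i=\log_2(|B|/|B^{(i)}|)\in[0,1]$. The inequality $\prod_i|B^{(i)}|\ge|B|^m$ of (Loomis and Whitney, 1949) gives $\sum_i\delta_i\le\log_2|B|$. By convexity, $2^{a\delta_i}\le1+3\delta_i$. Therefore
$$\sum_ip_i|B^{(i)}|^{-a}\le|B|^{-a}\big(1+3p\log_2|B|\big)\le|B|^{-a+3p/\ln2},$$
and $3/\ln2<9/2$. □

*Proof of Theorem 5.* For a pattern $u$, let $R(u)$ be the supremum of the risks of the functions that produce it. For $t=0,\ldots,j$ put $m=I+j-t$ and
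$$a_t=1+\frac s2+\frac{st}{2j},\qquad \tilde g_t(c)=\prod_{i=1}^t\Big(\frac{c+i}{m+i}+\kappa\Big)^{-1}.$$
For $u\in U_m$ let $B_t(u)=\{u'\in U_m:|u'|\le|u|+t\}$. Define
$$X_t=\sum_{u\in U_m}(R(u)+\kappa)^t\,\tilde g_t(|u|)\,|B_t(u)|^{-a_t}.$$
We show that $EX_t\le EX_{t-1}$ for $t\ge1$.

Let $\omega$ produce $u\in U_m$. Its pattern $v$ on $m+1$ points extends $u$ and has $R(v)\ge R(\omega)$. Given the first $m$ points, $v_{m+1}$ has mean $R(\omega)$. Taking the supremum over such $\omega$ gives
$$(R(u)+\kappa)^t\le E_{\mathbf z_{m+1}}\sum_{v\in U_{m+1}\text{ extending }u}(v_{m+1}+\kappa)(R(v)+\kappa)^{t-1}.\tag{14}$$

If $v$ extends $u$, then $|u|\ge|v|-1$. This has two consequences:
$$\tilde g_t(|u|)\le\frac{\tilde g_{t-1}(|v|)}{|v|/(m+1)+\kappa},\qquad B_{t-1}(v)^{(m+1)}\subseteq B_t(u).\tag{15}$$

Put $p_i(v)=(v_i+\kappa)/(|v|+\kappa(m+1))$. This is a probability vector. Since $\kappa\le1$, its entries are at most $2/(\kappa I)=s/(9j)$. By (14) and (15),
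$$EX_t\le E\sum_{v\in U_{m+1}}(R(v)+\kappa)^{t-1}\tilde g_{t-1}(|v|)\cdot(m+1)\,p_{m+1}(v)\,\big|B_{t-1}(v)^{(m+1)}\big|^{-a_t}.$$
By exchangeability, the expectation is the same if any coordinate $i$ plays the role of the last one. Averaging over $i$ replaces the factor after the dot by
$$\sum_ip_i(v)\big|B_{t-1}(v)^{(i)}\big|^{-a_t}.$$
By Lemma 3, this is at most $|B_{t-1}(v)|^{-a_t+s/(2j)}=|B_{t-1}(v)|^{-a_{t-1}}$. Hence $EX_t\le EX_{t-1}$.

List the patterns in $U_{I+j}$ by increasing $|u|$. The $k$-th one has $|B_0(u)|\ge k$, so
$$X_0\le\sum_{k\ge1}k^{-1-s/2}\le1+2/s\le3/s .$$
Thus $X_j\le3/(s\eta)$ with probability at least $1-\eta$. Keeping one term of $X_j$ and estimating the geometric mean as in (3) gives (12).

For (13), write the first factor on the right of (12) as $e^\lambda$. Then
$$R(\omega)-R_{\rm emp}(\omega)\le j/I+(1-e^{-\lambda})(R(\omega)+\kappa)\le j/I+2\lambda .\qquad\square$$

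### 3.2 Regression Estimation Learning Task

Following (Vapnik, 1998), we pass to the indicators $\mathbf 1\{Q>\beta\}$. Define the sets of near-minimizers
$$\Omega^m_\gamma=\{\omega:\ T_m(\omega)\le\inf T_m+\gamma\}.$$

**Theorem 6.** *Consider any set of functions with $0\le Q\le1$, and fix an integer $1\le j\le I/18$. Let $D$ be the maximum, over $\beta\in[0,1]$, of the number of patterns $(\mathbf 1\{Q(\mathbf z_i,\omega)>\beta\})_{i\le I}$ with $\omega\in\Omega^I_{2j}$. With probability at least $1-\eta$, every empirical risk minimizer satisfies*
$$R(\omega_I)\le R_{\rm emp}(\omega_I)+\frac jI+\frac{3\ln D+2\ln(2/\eta)}{j}.$$

*Proof.* Fix $\beta$, and let $R^\beta$ and $R^\beta_{\rm emp}$ be the true and empirical risks of the indicators. Repeat the preceding induction with $s=1$ and $a_t=1+t/(2j)$, and with the following changes:

- $u$ ranges over the indicator patterns of $\Omega^m_{j-t}$;
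- $R(u)$ is the supremum of $R^\beta$ over the members of $\Omega^m_{j-t}$ that produce $u$;
- for every $u$, the set $B_t(u)$ consists of all indicator patterns of $\Omega^m_{j+t}$.

The inclusion $\Omega^m_{j-t}\subseteq\Omega^{m+1}_{j-t+1}$ preserves (14). The inclusion $\Omega^{m+1}_{j+t-1}\subseteq\Omega^m_{j+t}$ preserves (15). The remaining steps of the induction are unchanged, and now $X_0=1$.

The resulting variable $X_j^\beta$ therefore has mean at most $1$. As in the derivation of (13),
$$R^\beta(\omega_I)-R^\beta_{\rm emp}(\omega_I)\le\frac jI+\frac{3\ln D+2\ln(1+X_j^\beta)}{j}.$$
Integrate over $\beta\in[0,1]$. The left-hand side becomes $R(\omega_I)-R_{\rm emp}(\omega_I)$. With probability at least $1-\eta$ we have $\int_0^1X_j^\beta\,d\beta\le1/\eta$. Jensen's inequality then gives $\int_0^1\ln(1+X_j^\beta)\,d\beta\le\ln(2/\eta)$. □

## 4 AN EXAMPLE — BOUNDS CHECK

We compare the local bound with $V$ and $C$ on noisy parities. Let $\chi(p)=1+p\log_2p+(1-p)\log_2(1-p)$. Fix $n$, a noise rate $\rho\in(0,1/2)$, and a constant $c$ with
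$$(1-1/n)\,\chi(\rho)<c<\chi(\rho).$$
The input is uniform on $\{0,1\}^{\lfloor cI\rfloor}$, and the set consists of all parity functions. The label is one fixed parity, flipped with probability $\rho$.

Every wrong parity has risk $1/2$. On $m$ points, the error counts of the wrong parities are pairwise independent and have the law ${\rm Bin}(m,1/2)$. For $p<1/2$, each count is at most $pm$ with probability $2^{-m\chi(p)+o(m)}$. The following statements hold with probability tending to one.

- **The local bound is accurate.** Choose $\rho_1\in(\rho,1/2)$ with $\chi(\rho_1)>c$. By the union bound, every wrong parity has empirical risk above $\rho_1$. So $R(\omega_I)=\rho$, and $N_j=1$ for $j=\lceil\sqrt I\rceil$. With the weights of Remark 2 and fixed $\eta$, the bound (2) equals $\rho+O_P(I^{-1/2})$.
- **The Vapnik bound is off by a constant.** It tends to $\rho+\sqrt{(c\ln2)/2}$.
- **Cross-validation is off by a constant.** Choose $\rho_2<\rho$ with $(1-1/n)\chi(\rho_2)<c$. The expected number of wrong parities with $R'_{\rm emp}\le\rho_2$ tends to infinity. By Chebyshev's inequality, every fold has such a parity. Each fold thus selects a wrong parity, and $C\to1/2$.

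The example also shows why the tolerance must be allowed to shrink. Given $0<\delta<1/2-\rho$, require in addition $c>\chi(\rho+\delta)$. The same second-moment argument places a function of risk $1/2$ within $\delta$ of the minimal empirical risk. A confidence term shared by all functions within that tolerance must then be at least $1/2-\rho-\delta-o(1)$.

## 5 CONSEQUENCES FOR SRM

Let $S_1\subset S_2\subset\cdots$ be sets of classifiers with empirical risk minimizers $\omega_I^{(k)}$, and let $I\ge18$. Let $J$ be the set of powers of two in $[1,I/18]$, and put $\eta_k=\eta/(k(k+1)|J|)$. With patterns counted within $S_k$, define
$$V_k^{\rm loc}=R_{\rm emp}(\omega_I^{(k)})+\min_{j\in J}\Big(\frac jI+\frac{4\ln D_j(\omega_I^{(k)})+2\ln(3/\eta_k)}{j}\Big).$$
By Theorem 5 and the union bound, with probability at least $1-\eta$ we have $R(\omega_I^{(k)})\le V_k^{\rm loc}$ for all $k$. Selecting the smallest $V_k^{\rm loc}$ therefore guarantees a true risk of at most $\min_kV_k^{\rm loc}$. No VC dimension has to be known, or even finite.

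The classical guarantee is retained up to a constant. Suppose that $S_k$ has VC dimension $1\le h\le I$, and that $L=h\ln(eI/h)+\ln(3/\eta_k)$ is at most $I/324$. Sauer's lemma, with the largest $j\in J$ not exceeding $\sqrt{LI}$, bounds the confidence term by $9\sqrt{L/I}$.

The new rule can also be more accurate than cross-validation. In the example of Section 4, let $S_1$ contain one function: the true parity, flipped on the inputs whose first $q$ bits are zero. Its risk is $\rho+\Delta$ with $\Delta=2^{-q}(1-2\rho)$. Fix $q\ge2$ so that $\Delta<\sqrt{(c\ln2)/2}$, and let $S_2$ consist of $S_1$ and all parities. The limits in probability are:

| | true risk | $V$ | $C$ | $V^{\rm loc}$ |
|---|---|---|---|---|
| $S_1$ | $\rho+\Delta$ | $\rho+\Delta$ | $\rho+\Delta$ | $\rho+\Delta$ |
| $S_2$ | $\rho$ | $\rho+\sqrt{(c\ln2)/2}$ | $1/2$ | $\rho$ |

Classical SRM and $n$-fold cross-validation agree on $S_1$, which is too simple. The local bound selects $S_2$.

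## 6 SUMMARY

For i.i.d. data and bounded losses, we have shown the following.

- The true risk of an empirical risk minimizer is bounded in terms of the number of near-minimizers, or of their patterns on the sample. No assumption on the capacity of the whole set is needed (Theorems 1, 5 and 6).
- For finite sets of classifiers satisfying (4), formula (5) gives the exact first-order range of the true risk. It also gives the range of the $n$-fold cross-validation result when $n$ is fixed and $d>1/\sqrt{n(n-1)}$ (Theorems 2 and 3).
- For finite sets of any size, the count also controls classical cross-validation with small folds, including leave-one-out, at the price of a factor $1/\eta$ (Theorem 4).

Two limitations remain. First, a count ignores how similar the near-minimizers are, so the bounds can be loose on a particular task. Their sharpness is a worst-case statement given the count. Second, the count comes at no extra cost when the machine evaluates every function, as in the finite-set experiments of (Klęsk, 2011), but for other sets it may be harder to compute than one minimizer. Any upper estimate of the count can be used in its place.

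## REFERENCES

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139(1).

arXiv:2612.38403 (2026). Adapting to effective multiplicity in the winner's curse problem. Preprint.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *48th ACM Symposium on Theory of Computing*, pages 1046–1059.

Boucheron, S., Lugosi, G., and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures and Algorithms*, 16(3).

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Chaudhuri, K., Hsu, D., and Song, S. (2014). The large margin mechanism for differentially private maximization. In *Advances in Neural Information Processing Systems 27*.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4.

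Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106.

Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2).

Holden, S. (1996). PAC-like upper bounds for the sample complexity of leave-one-out cross-validation. In *9th Conference on Computational Learning Theory*, pages 41–50.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453.

Klęsk, P. (2011). A relationship between cross-validation and Vapnik bounds on generalization of learning machines. In *3rd International Conference on Agents and Artificial Intelligence*, pages 5–17.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6).

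Langford, J. and McAllester, D. (2004). Computable shell decomposition bounds. *Journal of Machine Learning Research*, 5.

Loomis, L. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Vapnik, V. (1998). *Statistical Learning Theory*. Wiley, New York.

Vatutin, V. and Mikhailov, V. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4).

Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. Preprint.
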